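\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ip}[1]{\big\langle #1\big\rangle}

\title{Independent Natural Policy Gradient Methods for Monotone Submodular Teams:
The Optimal Approximation Ratio at a Rate Independent of the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent natural policy gradient (NPG) methods reach an approximate Nash equilibrium of an identical-interest game at a rate that does not depend on the number of agents. In a large team, however, every policy may be an approximate equilibrium, including one that earns nothing. It is therefore natural to ask whether the \emph{reward} of the team can be guaranteed at such a rate.

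We show that it can for cooperative Markov games with independent local transitions and monotone submodular rewards, provided that agents may sit out during training. Each agent runs the entropy-regularized NPG update on the logarithm of its marginal contribution, without communication. With exact policy evaluation, horizon $H$ and $A$ actions per agent, $T$ iterations achieve a fraction $1-1/e-(H\log A+1)/T$ of the reward of the best \emph{centralized} policy. The bound does not involve the number of agents, the number of states, the scale of the rewards or a distribution mismatch coefficient, and the constant $1-1/e$ is optimal. For static teams the independence of the number of agents survives sampling. The ratio $1-1/e-\epsilon$ is reached in expectation after $\cO(\epsilon^{-2}\log(A/\epsilon))$ plays if each agent sees the marginal contributions of all its actions, and after $\cO(A\epsilon^{-2}\log^2(A/\epsilon))$ plays if it sees only that of the action it took. As a consequence, monotone submodular maximization over a partition matroid with parts of size at most $A$ admits a $(1-1/e-\epsilon)$-approximation in $\cO(\epsilon^{-1}\log A)$ rounds of polynomially many value queries, whatever the number of parts. For fixed $\epsilon$ this is optimal up to a factor $\log\log A$.
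\end{abstract}

\section{Introduction}

In independent learning, all agents update at the same time, each from its own feedback. The appeal of this scheme is that adding agents need not slow it down. Cen, Chen and Chi \cite{CCC22} made this precise for identical-interest games with payoffs in $[0,1]$. They proved that independent entropy-regularized natural policy gradient (NPG) finds an $\epsilon$-Nash equilibrium (NE) in $\cO(\epsilon^{-4}\log^2A)$ iterations, where $A$ is the number of actions per agent, regardless of the number $N$ of agents. They asked for a better dependence on $\epsilon$ and for an extension to Markov games.

For a large team, an equilibrium guarantee can say very little. Suppose that the common payoff is the fraction of agents who choose action $1$. Then every policy is a $(1/N)$-NE. With the learning rates of \cite{CCC22} the logits separate by at most $1/(2N)$ per iteration, so the payoff after $t$ iterations is at most $e^{t/(2N)}/A$, while the optimum is $1$. The dependence on $N$ thus returns as soon as we measure what the team earns. It also appears in the usual analysis of welfare under no-regret learning, which adds up the regrets of all $N$ agents. This leads to the question studied here:
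\begin{center}
\emph{Can independent learners approach the optimal team reward at a dimension-free rate?}
\end{center}

Some structure is needed, since a general payoff can hide its maximum at one of $A^N$ action profiles. We assume diminishing returns: the reward is a monotone submodular function of what the agents do. This is the standard model for coverage, sensing and task allocation by teams. Even an exact NE of such a game may earn only half of the optimum \cite{Vet02}, and no polynomial-time algorithm beats the ratio $1-1/e$ by a constant unless $\mathsf P=\mathsf{NP}$ \cite{Fei98}. We show that independent learners reach this ratio at a dimension-free rate.

\subsection{Our contributions}

Throughout, rewards are monotone submodular, each agent controls its own local state, and agents may be idle during training. No agent is idle in the output.

\begin{itemize}
\item \textbf{A dimension-free global guarantee for Markov teams.} We apply the entropy-regularized NPG update to the logarithm of an agent's marginal $Q$-function, and raise participation gradually. With exact evaluation and horizon $H$,
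\[
\Big\lceil\frac{H\log A+1}{\epsilon}\Big\rceil
\]
iterations give local policies that earn a fraction $1-1/e-\epsilon$ of the centralized optimum (Theorem~\ref{thm:main}). The agents need not know $N$ or the scale of the rewards. In static teams with payoffs in $[0,1]$, a second dimension-free phase turns the output into an $\epsilon$-NE with essentially the same reward (Corollary~\ref{cor:nash}).

\item \textbf{Sample complexity independent of the number of agents.} In static teams one sampled action profile per iteration is enough. The ratio $1-1/e-\epsilon$ is reached in expectation after
\[
\cO\Big(\frac{\log(A/\epsilon)}{\epsilon^2}\Big)\qquad\text{or}\qquad
\cO\Big(\frac{A\log^2(A/\epsilon)}{\epsilon^2}\Big)
\]
plays, according to whether an agent observes the marginal contributions of all its actions or only of the one it took (Theorem~\ref{thm:sample}).

\item \textbf{Parallel submodular maximization.} Over a partition matroid with parts of size at most $A$, the ratio $1-1/e-\epsilon$ needs only $\cO(\epsilon^{-1}\log A)$ rounds of polynomially many value queries (Corollary~\ref{cor:adaptive}). The best published bound that we know is $\cO(\log n\log k)$ for fixed $\epsilon$, where $n$ is the size of the ground set and $k$ is the rank.
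\end{itemize}

Proposition~\ref{prop:limits} shows how far these results can be improved. The constant $1-1/e$ is optimal for local policies. In the value-query model, the factor $H\log A$ is necessary up to its own logarithm. With unknown stochastic transitions, the number of episodes must grow with $N$.

\subsection{Related works}

\paragraph{Policy gradient methods for cooperative games.} Rates of convergence to an NE of a Markov potential game were obtained in, among others, \cite{DWZJ22,SLZ23,ABH24}. They depend polynomially on $N$ and on a mismatch coefficient. Independent transitions were studied in \cite{BZLG04}. For submodular rewards, \cite{KVK17} obtains the ratio $1/2$ by optimizing one agent after another. The work \cite{ZZK23} bounds the price of anarchy under decoupled dynamics and learns equilibria from a number of samples polynomial in $N$. Welfare bounds for no-regret learners, such as those of \cite{FLL16}, carry an additive error proportional to $N$. Marginal contributions were proposed as a learning signal in \cite{WT01}, and \cite{BN05} showed in a different model that local rewards can reduce a linear dependence on $N$ to a logarithmic one.

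\paragraph{Parallel and distributed submodular maximization.} Our participation schedule is that of the continuous greedy algorithm \cite{Von08,CCPV11}, which has online \cite{SGK09} and distributed \cite{RK23} relatives. The study of adaptive rounds began with \cite{BS18}, which proved a lower bound of $\Omega(\log n/\log\log n)$. For matroids, \cite{BRS19,CQ19,ENV19} reach the ratio $1-1/e-\epsilon$ in $\cO(\log n\log k)$ or $\cO(\log^2n)$ rounds for fixed $\epsilon$, by centrally coordinated algorithms. Fast sequential algorithms for partition matroids appear in \cite{EN19,GKSS26}. Gaps of $1-1/e$ between restricted and unrestricted policies under independent randomness are known from \cite{AN16,Fuj25}. Our contribution concerns the speed at which uncoordinated agents attain this ratio.

\paragraph{Multiplicative updates and unknown scales.} Multiplying a policy by its $Q$-function is the update of reward-weighted regression \cite{DH97,PS07}. Inequality \eqref{eq:prefix} below is the discounted form of the classical regret bound for logarithmic loss \cite{CL06,CZ10}. We split the optimum among the agents by Edmonds' greedy vector \cite{Edm70}. The sampled algorithm uses the multi-scale experts method of \cite{BDHN19} and importance weighting as in \cite{ACFS02}. The new step is to cap each agent's benchmark at its share of the optimum, and to show that its regret is proportional to that share although the agent does not know it. The regrets then add up to a multiple of the optimum that is free of $N$.

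\subsection{Notation and paper organization}

Let $[N]=\{1,\dots,N\}$. Logarithms are natural unless a base is shown. Minima and inequalities between arrays are entrywise. For a set function $f$ write $f(z\mid S)=f(S\cup\{z\})-f(S)$. We call $f$ \emph{monotone submodular} if $f(\emptyset)=0$ and $f(z\mid S)\ge f(z\mid S')\ge0$ for all $z$ and all $S\subseteq S'$.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:results} gives the algorithms and their guarantees. Sections~\ref{sec:pf-main} and~\ref{sec:pf-sample} prove the two theorems. The remaining proofs are in the appendix.

\section{Submodular Teams}\label{sec:model}

\subsection{Submodular Markov teams}

There are $N$ agents and $H$ steps. Agent $i$ has a finite state space $\cS_i$ and an action set $\cA$ of size $A\ge2$. The initial states $s_{i,1}\sim\rho_i$ are independent. Given the joint history and the joint action at step $h$, the next states $s_{i,h+1}\sim P_{i,h}(\cdot\mid s_{i,h},a_{i,h})$ are independent. At step $h$ the team receives
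\[
f_h\big(\{(i,s_{i,h},a_{i,h}):i\in[N]\}\big),
\]
where $f_h$ is a monotone submodular function on the set of all triples $(i,s,a)$. We write $\OPT$ for the largest expected total reward of a \emph{centralized} policy, which sees the whole joint history and chooses all the actions. Since our bounds do not depend on $|\cS_i|$, a local state may record the agent's entire history.

A team is \emph{static} if $H=1$ and every agent has a single state. We then drop $h$ and $s$ from the notation. A static team is an identical-interest game, and $\OPT$ is its largest payoff.

A \emph{local policy} $\pi_i$ consists of distributions $\pi_{i,h}(\cdot\mid s)$ on $\cA$ for $h\in[H]$ and $s\in\cS_i$. Its occupancy measure is $d^{\pi_i}_h(s,a)=\PP(s_{i,h}=s,a_{i,h}=a)$. Its value under rewards $r=(r_h(s,a))$ is $\ip{d^{\pi_i},r}$.

\subsection{Partial participation and marginal rewards}

During training, agent $i$ privately selects a local policy $\pi_i^k$ with probability $\alpha_k$, where $\sum_k\alpha_k\le1$. With the remaining probability it is \emph{idle}, and contributes no element for the whole episode. We describe this \emph{partial strategy} by the array $x_i=\sum_k\alpha_kd^{\pi_i^k}$. Under $x=(x_1,\dots,x_N)$ the team earns
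\[
F(x)=\sum_{h=1}^H\E f_h(S_h).
\]
Here $S_h$ contains, independently for each $i$, at most one element of agent $i$, which equals $(i,s,a)$ with probability $x_{i,h}(s,a)$. By monotonicity, $0\le F(x)\le\OPT$.

\paragraph{Marginal reward.} Let $S_h^{-i}$ be $S_h$ without the element of agent $i$, and define
\begin{equation}\label{eq:marginal}
r^x_{i,h}(s,a)=\E f_h\big((i,s,a)\mid S_h^{-i}\big)\ge0 .
\end{equation}
The function $F$ is affine in $x_i$ with gradient $r_i^x$. The $Q$-function of a local policy under the rewards $r_i^x$ is the team's expected return when agent $i$ follows that policy, minus the return when agent $i$ is idle. In a static team, $r_i^x(a)$ is the marginalized utility of \cite{CCC22} for action $a$, minus that for idling.

\section{Dimension-Free Global Guarantees for Independent Natural Policy Gradient Methods}\label{sec:results}

\subsection{Independent natural policy gradient method on logarithmic values}

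In policy space, entropy-regularized NPG with learning rate $\eta$ and regularization $\tau$ takes the form $\pi\leftarrow\pi^{1-\eta\tau}\exp(\eta Q)$, up to normalization. We replace $Q$ by the logarithm of the marginal $Q$-function. With $\tau=1/T$ and $\eta=1/(1+\tau)$ we have $1-\eta\tau=\eta$, and the update is
\begin{equation}\label{eq:update}
\pi^{(t+1)}_{i,h}(a\mid s)\ \propto\ \pi^{(t)}_{i,h}(a\mid s)^{1-\eta\tau}\exp\big(\eta\log Q^{(t)}_{i,h}(s,a)\big)
=\Big(\pi^{(t)}_{i,h}(a\mid s)\,Q^{(t)}_{i,h}(s,a)\Big)^{\eta}.
\end{equation}
If the right-hand side vanishes for all $a$, the policy at $(h,s)$ is left unchanged. The update is invariant under rescaling of the agent's rewards, so an agent with a tiny influence learns as fast as any other.

\begin{algorithm}[ht]
\caption{Independent NPG for Submodular Markov Teams}\label{alg:main}
\textbf{Input:} number of iterations $T$. Set $\tau=1/T$ and $\eta=1/(1+\tau)$.\\
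\textbf{Initialization:} $\pi_i^{(1)}$ is the uniform policy, for every $i\in[N]$.\\
\For{$t=1,\dots,T$, at all agents $i$ in parallel}{
Adopt the partial strategy $x_i^{(t)}=\frac1T\sum_{k\le t}d^{\pi_i^{(k)}}$. That is, draw $k$ uniformly from $[T]$, follow $\pi_i^{(k)}$ if $k\le t$, and idle otherwise.\\
Observe the $Q$-function $Q_i^{(t)}$ of $\pi_i^{(t)}$ under the rewards $r_i^{(t)}:=r_i^{x^{(t)}}$.\\
Compute $\pi_i^{(t+1)}$ by \eqref{eq:update}.
}
\textbf{Output:} $x^{(T)}$, in which each agent follows a uniformly random one of its $T$ policies.
\end{algorithm}

The output can also be given as a single local policy per agent, namely $\bar\pi_{i,h}(a\mid s)\propto x^{(T)}_{i,h}(s,a)$. This policy has occupancy measure $x_i^{(T)}$, so the team earns the same reward.

\subsection{Finite-time global guarantee}

Our main theorem is proved in Section~\ref{sec:pf-main}.

\begin{theorem}\label{thm:main}
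For every submodular Markov team and every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
F(x^{(T)})\ \ge\ \Big(1-\frac1e-\frac{H\log A+1}{T}\Big)\OPT .
\]
If $Q_i^{(t)}$ is instead computed from any rewards $\widehat r_i^{(t)}$ with $r_i^{(t)}\le\widehat r_i^{(t)}\le r_i^{(t)}+\zeta$, the bound holds after subtracting $NH\zeta$ from the right-hand side.
\end{theorem}

The second statement lets us run the algorithm with a value oracle. Recall that a partition matroid divides a ground set into parts and limits the number of elements chosen from each part. A \emph{round} is a batch of queries that depend only on the answers of earlier rounds.

\begin{corollary}\label{cor:adaptive}
Consider a monotone submodular function on $n$ elements and a partition matroid whose parts have at most $A\ge 2$ elements. For $\epsilon\in(0,1/2]$, a feasible set of expected value at least $(1-1/e-\epsilon)$ times the optimum can be found in $\cO(\epsilon^{-1}\log A)$ rounds of $\mathrm{poly}(n/\epsilon)$ value queries.
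\end{corollary}

For example, in submodular welfare maximization the items are the parts and $A$ is the number of bidders. The number of rounds does not depend on the number of items.

\paragraph{Finding good approximate NEs.} The NE gap of a product policy is the largest gain that one agent can obtain by deviating. Combining Theorem~\ref{thm:main} with \cite{CCC22} selects an approximate equilibrium that beats the worst-case ratio $1/2$.

\begin{corollary}\label{cor:nash}
Consider a static submodular team with $\OPT\le1$, and let $\epsilon\in(0,1/2]$. With exact evaluation, independent agents can run $\cO(\epsilon^{-1}\log A)$ iterations of Algorithm~\ref{alg:main} and then $\cO(\epsilon^{-4}\log^2(A/\epsilon))$ further iterations, such that each of the later iterates earns at least $(1-1/e-2\epsilon)\OPT$ and their average NE gap is at most $\epsilon$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

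\subsection{Learning from sampled play}

We now drop exact evaluation, for static teams. In a \emph{play}, the agents draw independently from their partial strategies, which produces a set $S$. We consider two kinds of feedback.
\begin{itemize}
\item \emph{Full feedback:} agent $i$ observes $f((i,a)\mid S^{-i})$ for every $a\in\cA$.
\item \emph{Bandit feedback:} agent $i$ observes only its realized contribution $f(S)-f(S^{-i})$.
\end{itemize}
A single observation may be zero, or far above its mean, so taking its logarithm is no longer useful. Each agent instead learns an action together with a level at which to cap its observations. Given $\epsilon\in(0,1/2]$, set
\[
(L,\eta)=\big(\lceil1/\epsilon\rceil,\ \epsilon\big)\ \text{ for full feedback},\qquad
(L,\eta)=\Big(\lceil A/\epsilon^2\rceil,\ \frac{\epsilon}{eA\log(A/\epsilon)}\Big)\ \text{ for bandit feedback},
\]
and in both cases
\begin{equation}\label{eq:params}
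J=\Big\lceil\log_2\frac{LA}{\epsilon}\Big\rceil,\qquad
T=\Big\lceil\frac{8J}{\eta\epsilon}\Big\rceil,\qquad
\delta=\frac{1-\epsilon}{T},\qquad
\omega_t=(1+\delta)^{-(T+1-t)} .
\end{equation}

\begin{algorithm}[ht]
\caption{Independent Learning from Sampled Play (agent $i$, with the index omitted)}\label{alg:sample}
\textbf{Warm-up:} set $x^{(0)}(a)=\epsilon/A$ for all $a$, and use $x^{(0)}$ for $L$ plays. Let $M$ be the largest value observed.\\
\textbf{Initialization:} $c_j=2^{-j}M$ for $0\le j\le J$, and $p^{(1)}(a,j)\propto2^j$ on $\cA\times\{0,\dots,J\}$.\\
\For{$t=1,\dots,T$}{
Set $\pi^{(t)}(a)=\sum_jp^{(t)}(a,j)$ and $x^{(t)}=x^{(t-1)}+\delta\pi^{(t)}$.\\
Use $x^{(t)}$ for one play. Call the resulting set $S_t$, and let $m^{(t)}(a)=f((i,a)\mid S_t^{-i})$.\\
Let $y^{(t)}(a,j)=\omega_t\min\{m^{(t)}(a),c_j\}$. Under full feedback set $\widehat y^{(t)}=y^{(t)}$. Under bandit feedback set $\widehat y^{(t)}(a,j)=y^{(t)}(a,j)\,\mathbf 1\{(i,a)\in S_t\}/x^{(t)}(a)$.\\
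Set $p^{(t+1)}(a,j)=p^{(t)}(a,j)\exp\big(\eta(\widehat y^{(t)}(a,j)-\nu_t)/c_j\big)$, where $\nu_t$ is the unique real number that makes the total mass $1$. If $M=0$, keep $p^{(t+1)}=p^{(t)}$.
}
\textbf{Output:} $x^{(T)}$, which is a probability distribution on $\cA$.
\end{algorithm}

\begin{theorem}\label{thm:sample}
For every static submodular team and every $\epsilon\in(0,1/2]$, if all agents run Algorithm~\ref{alg:sample}, then
\[
\E F(x^{(T)})\ge(1-1/e-4\epsilon)\,\OPT .
\]
The number $L+T$ of plays is $\cO(\epsilon^{-2}\log(A/\epsilon))$ under full feedback and $\cO(A\epsilon^{-2}\log^2(A/\epsilon))$ under bandit feedback.
\end{theorem}

The proof is in Section~\ref{sec:pf-sample}. The agents share only a clock and the parameters $A$ and $\epsilon$. A play with full feedback costs $N(A+1)$ value queries. Hence, on a ground set of $n=NA$ elements, Theorem~\ref{thm:sample} uses $\cO(n\epsilon^{-2}\log(A/\epsilon))$ queries in total and $\cO(\epsilon^{-2}\log(A/\epsilon))$ rounds.

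\subsection{Limits of improvement}

The following proposition is proved in Appendix~\ref{app:limits}. Part (a) is a variant of known gap examples \cite{AN16,Fuj25}, and part (b) follows from \cite{BS18}.

\begin{proposition}\label{prop:limits}\leavevmode
\begin{enumerate}
\item[(a)] For every $\beta>0$ there is a submodular Markov team with $H=1$ in which no profile of local policies earns more than $(1-1/e+\beta)\OPT$.
\item[(b)] Suppose that an algorithm knows the transitions, makes $\mathrm{poly}(NA^H)$ value queries per round, and earns a fixed positive fraction of $\OPT$ in expectation in every submodular Markov team. Then it needs $\Omega\big(H\log A/\log(H\log A)\big)$ rounds as $A^H\to\infty$, even if it is centralized.
\item[(c)] For every algorithm that learns unknown transitions from $K$ episodes, there is a submodular Markov team with $H=2$ in which its output earns at most $(1/A+K/N)\OPT$ in expectation.
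\end{enumerate}
\end{proposition}

\paragraph{Comparisons with prior art.} The rate in \cite{CCC22} holds for all static identical-interest games, is of order $\epsilon^{-4}$, and concerns unilateral deviations. Theorem~\ref{thm:main} requires submodularity. In return it covers Markov teams, has order $\epsilon^{-1}$, and compares with the centralized optimum. Relative to \cite{KVK17}, it raises the ratio from $1/2$ to $1-1/e$ and removes the $N$ sequential stages. Relative to \cite{BRS19,CQ19,ENV19}, which handle all matroids, Corollary~\ref{cor:adaptive} replaces $\log n\log k$ by $\log A$ for partition matroids. For bounded $A$ and fixed $\epsilon$, the number of rounds is a constant.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

Submodularity enters through two lemmas. The first is the standard diminishing-returns property.

\begin{lemma}\label{lem:dr}
Let $x\le x'$ be profiles of partial strategies. For each $h$, the corresponding random sets can be coupled so that $S_h\subseteq S_h'$. Moreover $r_i^{x'}\le r_i^x$ for all $i$, and
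\[
F(x')-F(x)\ \ge\ \sum_{i=1}^N\ip{x_i'-x_i,\ r_i^{x'}} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

The second lemma divides the optimum among the agents. Fix an optimal centralized policy, and let $o_{i,h}$ be the random triple of agent $i$ at step $h$ under this policy. Define
\begin{gather*}
d^\star_{i,h}(s,a)=\PP\big(o_{i,h}=(i,s,a)\big),\qquad
W_{i,h}=f_h\big(o_{i,h}\mid\{o_{j,h}:j<i\}\big),\\
w_{i,h}(s,a)=\E\big[W_{i,h}\,\big|\,o_{i,h}=(i,s,a)\big],
\end{gather*}
with $w_{i,h}(s,a)=0$ when $d^\star_{i,h}(s,a)=0$. Since the transitions are local, $\sum_ad^\star_{i,1}(s,a)=\rho_i(s)$ and
\[
\sum_{a'}d^\star_{i,h+1}(s',a')=\sum_{s,a}d^\star_{i,h}(s,a)P_{i,h}(s'\mid s,a).
\]
By induction on $h$, it follows that $d_i^\star$ is the occupancy measure of the local policy $\pi^\star_{i,h}(a\mid s)\propto d^\star_{i,h}(s,a)$, defined arbitrarily at states of probability zero.

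\begin{lemma}\label{lem:cap}
We have $\sum_i\ip{d_i^\star,w_i}=\OPT$, and for every profile $x$ of partial strategies,
\begin{equation}\label{eq:cap}
\OPT\le F(x)+\sum_{i=1}^N\ip{d_i^\star,\ \min\{r_i^x,w_i\}} .
\end{equation}
In a static team, take a deterministic optimal profile $(o_1,\dots,o_N)$ and put $w_i=f(o_i\mid\{o_j:j<i\})$. Then $\sum_iw_i=\OPT$, and for $S$ drawn from $x$,
\begin{equation}\label{eq:cap-static}
\OPT\le F(x)+\sum_{i=1}^N\E\min\big\{f(o_i\mid S^{-i}),\,w_i\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $O_h=\{o_{1,h},\dots,o_{N,h}\}$. The sum $\sum_iW_{i,h}$ telescopes to $f_h(O_h)$, which gives both identities. Draw $S_h$ from $x$ independently of $O_h$. By monotonicity and submodularity,
\[
f_h(O_h)\le f_h(S_h)+\sum_if_h\big(o_{i,h}\mid S_h\cup\{o_{j,h}:j<i\}\big)
\le f_h(S_h)+\sum_i\min\big\{f_h(o_{i,h}\mid S_h^{-i}),\,W_{i,h}\big\}.
\]
Taking expectations gives \eqref{eq:cap-static}. For \eqref{eq:cap}, condition the $i$-th term on $o_{i,h}$, bound the expected minimum by the minimum of the expectations, and sum over $h$.
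\end{proof}

\subsection{Step 1: reduce the team's loss to weighted regrets}

We state this step for a general step size, so that it can be reused in Section~\ref{sec:pf-sample}. Let $\delta>0$ and put
\[
\lambda=\frac1{1+\delta},\qquad\omega_t=\lambda^{T+1-t}\quad(1\le t\le T+1).
\]
Suppose that $x_i^{(t)}=x_i^{(t-1)}+\delta\,d^{\pi_i^{(t)}}$ are partial strategies, and let $G_t=\sum_i\ip{d^{\pi_i^{(t)}},r_i^{(t)}}$, where $r_i^{(t)}=r_i^{x^{(t)}}$. Lemma~\ref{lem:dr} gives
\begin{equation}\label{eq:gain}
F(x^{(t)})-F(x^{(t-1)})\ge\delta G_t .
\end{equation}
Write $\Delta_t=\OPT-F(x^{(t)})$, and let $B_t$ be any numbers with $B_t\ge\Delta_t$. Then $\Delta_{t-1}-\Delta_t\ge\delta\Delta_t-\delta(B_t-G_t)$, that is, $\Delta_t\le\lambda\Delta_{t-1}+\lambda\delta(B_t-G_t)$. Unrolling the recursion yields
\begin{equation}\label{eq:recursion}
\Delta_T\le\lambda^T\Delta_0+\delta\sum_{t=1}^T\omega_t(B_t-G_t).
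\end{equation}
In Algorithm~\ref{alg:main} we have $\delta=1/T$, so $\lambda=\eta$. The regularization is chosen to match the weights $\omega_t$.

\subsection{Step 2: bound the regret at a single state}

For $u,v\ge0$ let $\psi(u,v)=u\log(u/v)$, with $\psi(0,v)=0$ and with $\psi(u,0)=+\infty$ for $u>0$. We use three standard facts. First, $\psi(u,v)\ge u-v$. Second, $\psi(u,v)\le0$ when $u\le v$. Third, the log-sum inequality states that for positive weights $\alpha_k$,
\begin{equation}\label{eq:logsum}
\psi\Big(\sum_k\alpha_ku_k,\ \sum_k\alpha_kv_k\Big)\le\sum_k\alpha_k\psi(u_k,v_k).
\end{equation}
Terms of weight zero are omitted whenever we apply it.

\begin{lemma}\label{lem:state}
Let $q_1,\dots,q_T\in[0,\infty)^{\cA}$ be arbitrary, and let $\pi_1$ be uniform. Put $v_t=\langle\pi_t,q_t\rangle$, and let $\pi_{t+1}\propto(\pi_tq_t)^\lambda$ if $v_t>0$ and $\pi_{t+1}=\pi_t$ otherwise. Then for every $a\in\cA$ and every sequence $b_1\ge\dots\ge b_T\ge0$,
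\[
\sum_{t=1}^T\omega_t\,\psi(b_t,v_t)\ \le\ \sum_{t=1}^T\omega_t\,\psi\big(b_t,q_t(a)\big)+b_1\log A .
\]
\end{lemma}

\begin{proof}
We may assume $b_1>0$. Let $m$ be the last index with $b_m>0$. If $q_t(a)=0$ for some $t\le m$, the right-hand side is infinite. Otherwise, induction shows that $\pi_t(a)>0$ for $t\le m+1$ and $v_t>0$ for $t\le m$.

Let $\ell_t=-\log\pi_t(a)\ge0$. For $t\le m$ the vector $p=\pi_tq_t/v_t$ is a probability distribution, so $\sum_{a'}p(a')^\lambda\le A^{1-\lambda}$ by concavity. Hence
\[
\ell_{t+1}\le\lambda\Big(\ell_t-\log\frac{q_t(a)}{v_t}\Big)+(1-\lambda)\log A .
\]
Multiplying by $\omega_{t+1}=\omega_t/\lambda$ gives
\[
\omega_t\log\frac{q_t(a)}{v_t}\le\omega_t\ell_t-\omega_{t+1}\ell_{t+1}+(\omega_{t+1}-\omega_t)\log A .
\]
Since $\ell_1=\log A$, summing this inequality shows that for every $k\le m$,
\begin{equation}\label{eq:prefix}
R_k:=\sum_{t=1}^k\omega_t\log\frac{q_t(a)}{v_t}\le\omega_{k+1}\log A\le\log A .
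\end{equation}
Set $b_{m+1}=0$. By summation by parts and the monotonicity of $(b_t)$, the difference between the two sums in the lemma is
\[
\sum_{t=1}^m\omega_tb_t\log\frac{q_t(a)}{v_t}=\sum_{k=1}^m(b_k-b_{k+1})R_k\le b_1\log A.\qedhere
\]
\end{proof}

The error term is proportional to the benchmark $b_1$. It depends neither on $T$ nor on the size of the $q_t$.

\subsection{Step 3: propagate the bound through the horizon}

The $Q$-functions seen by an agent need not decrease with $t$, because its policy improves. Lemma~\ref{lem:state} only asks that the \emph{benchmark} decrease, and this property passes from rewards to values.

\begin{lemma}\label{lem:mdp}
Fix an agent and omit its index. Let $\widehat r^{(1)},\dots,\widehat r^{(T)}$ be arbitrary nonnegative rewards. Starting from the uniform policy, generate $\pi^{(t)}$ by \eqref{eq:update} with $\eta=\lambda$, where $Q^{(t)}$ is the $Q$-function of $\pi^{(t)}$ under $\widehat r^{(t)}$. Let $u^{(1)}\ge\dots\ge u^{(T)}\ge0$ be rewards with $u^{(t)}\le\widehat r^{(t)}$. Then every local policy $\pi^\star$ satisfies
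\[
\sum_{t=1}^T\omega_t\Big(\ip{d^{\pi^\star},u^{(t)}}-\ip{d^{\pi^{(t)}},\widehat r^{(t)}}\Big)\le H\log A\cdot\ip{d^{\pi^\star},u^{(1)}} .
\]
\end{lemma}

\begin{proof}
Let $V^{(t)}_h(s)$ be the value function of $\pi^{(t)}$ under $\widehat r^{(t)}$. Let $U^{(t)}_h(s)$ and $U^{(t)}_h(s,a)$ be the value function and the $Q$-function of $\pi^\star$ under $u^{(t)}$. These two are nonnegative and nonincreasing in $t$. Define
\[
D_h(s)=\sum_t\omega_t\,\psi\big(U_h^{(t)}(s),V_h^{(t)}(s)\big),\qquad D_{H+1}=0 .
\]
Apply \eqref{eq:logsum} with the weights $\pi_h^\star(a\mid s)$, and then Lemma~\ref{lem:state} with $q_t=Q_h^{(t)}(s,\cdot)$ and $b_t=U_h^{(t)}(s,a)$. This gives
\begin{align*}
D_h(s)&\le\sum_a\pi_h^\star(a\mid s)\sum_t\omega_t\,\psi\big(U_h^{(t)}(s,a),V_h^{(t)}(s)\big)\\
&\le\sum_a\pi_h^\star(a\mid s)\Big[\sum_t\omega_t\,\psi\big(U_h^{(t)}(s,a),Q_h^{(t)}(s,a)\big)+U_h^{(1)}(s,a)\log A\Big].
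\end{align*}
By the Bellman equations and \eqref{eq:logsum},
\[
\psi\big(U_h^{(t)}(s,a),Q_h^{(t)}(s,a)\big)\le\psi\big(u_h^{(t)}(s,a),\widehat r_h^{(t)}(s,a)\big)+\sum_{s'}P_h(s'\mid s,a)\,\psi\big(U_{h+1}^{(t)}(s'),V_{h+1}^{(t)}(s')\big).
\]
The first term on the right is nonpositive, because $u^{(t)}\le\widehat r^{(t)}$. Taking expectations along a trajectory $(s_h,a_h)$ of $\pi^\star$, we obtain
\[
\E D_h(s_h)\le\E D_{h+1}(s_{h+1})+\log A\cdot\E U_h^{(1)}(s_h,a_h).
\]
As rewards are nonnegative, $\E U_h^{(1)}(s_h,a_h)\le\ip{d^{\pi^\star},u^{(1)}}$. Summing over $h$ gives $\E D_1(s_1)\le H\log A\cdot\ip{d^{\pi^\star},u^{(1)}}$. The claim now follows from $\psi(u,v)\ge u-v$.
\end{proof}

\subsection{Step 4: sum over the agents}

We prove the second statement of the theorem, of which the first is the case $\zeta=0$. Put
\[
u_i^{(t)}=\min\{r_i^{(t)},w_i\},\qquad B_t=\sum_i\ip{d_i^\star,u_i^{(t)}} .
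\]
Lemma~\ref{lem:cap} gives $B_t\ge\Delta_t$. Since $x^{(t)}$ increases with $t$, Lemma~\ref{lem:dr} shows that $u_i^{(t)}$ is nonincreasing in $t$. Also $u_i^{(t)}\le\widehat r_i^{(t)}$ and $u_i^{(1)}\le w_i$, and the values of a policy under $\widehat r_i^{(t)}$ and $r_i^{(t)}$ differ by at most $H\zeta$. Applying Lemma~\ref{lem:mdp} to each agent with the policy $\pi_i^\star$, we get
\[
\sum_t\omega_t(B_t-G_t)\le H\log A\sum_i\ip{d_i^\star,w_i}+TNH\zeta=H\log A\cdot\OPT+TNH\zeta .
\]
Finally, $\Delta_0=\OPT$, and $(1+1/T)^{T+1}\ge e$ gives $\lambda^T\le1/e+1/T$. Substituting in \eqref{eq:recursion} yields
\[
\OPT-F(x^{(T)})\le\Big(\frac1e+\frac{H\log A+1}{T}\Big)\OPT+NH\zeta ,
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sample}}\label{sec:pf-sample}

We use the following form of the multi-scale experts bound of \cite{BDHN19}. A proof is included in Appendix~\ref{app:lemmas}.

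\begin{lemma}\label{lem:multi}
Let $k$ range over a finite set, with $c_k>0$ and $0\le\eta\widehat y^{(t)}(k)\le c_k$. Let $p^{(t)}$ be positive probability vectors with $p^{(t+1)}(k)=p^{(t)}(k)\exp(\eta(\widehat y^{(t)}(k)-\nu_t)/c_k)$. Put $\Gamma=\sum_t\sum_lp^{(t)}(l)\,\widehat y^{(t)}(l)^2/c_l$. Then for every $k$,
\[
\sum_t\widehat y^{(t)}(k)\le\sum_t\ip{p^{(t)},\widehat y^{(t)}}+\eta\Gamma+\frac1\eta\Big(c_k\log\frac1{p^{(1)}(k)}+\sum_lc_l\,p^{(1)}(l)\Big).
\]
\end{lemma}

Let $o_i=(i,a_i^\star)$ and $w_i$ be as in the static part of Lemma~\ref{lem:cap}. Write $\E_t$ for the expectation conditional on the warm-up and on the plays $S_1,\dots,S_{t-1}$. These determine all $M_i$, $p_i^{(t)}$ and $x_i^{(t)}$. We have $\E_tm_i^{(t)}=r_i^{(t)}$. We also have $\E_t\widehat y_i^{(t)}=\E_ty_i^{(t)}$, because the draw of agent $i$ is conditionally independent of $S_t^{-i}$.

\subsection{Step 1: control the warm-up scales}

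Lemma~\ref{lem:dr}, applied to $0\le x^{(0)}$, gives
\begin{equation}\label{eq:floor}
\sum_i\sum_ar_i^{(0)}(a)\le\frac A\epsilon\,F(x^{(0)}) .
\end{equation}
Bounding a maximum by a sum, we have $\E M_i\le L\sum_ar_i^{(0)}(a)$. The choice of $J$ therefore ensures
\begin{equation}\label{eq:M-small}
2^{-J}\sum_i\E M_i\le\OPT .
\end{equation}

We claim that $M_i$ is also rarely exceeded:
\begin{equation}\label{eq:M-large}
\PP\big(m_i^{(t)}(a_i^\star)>M_i\big)\le\epsilon\qquad\text{for all }i\text{ and }t.
\end{equation}
Since $x^{(t)}\ge x^{(0)}$, we can apply the coupling of Lemma~\ref{lem:dr} conditionally on the past. It bounds this probability by $\PP(m'>M_i)$, where $m'=f(o_i\mid S^{-i})$ for a fresh set $S$ drawn from $x^{(0)}$. If agent $i$ observed the action $a_i^\star$ in $K$ warm-up plays, then $M_i$ is at least the maximum of $K$ independent copies of $m'$. By symmetry, $\PP(m'>M_i\mid K)\le1/(K+1)$. Under full feedback $K=L\ge1/\epsilon$. Under bandit feedback $K$ is binomial with parameters $L$ and $\epsilon/A$, and is independent of the other agents' draws. Then $\E[1/(K+1)]\le A/(\epsilon(L+1))\le\epsilon$. This proves \eqref{eq:M-large}.

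\subsection{Step 2: bound the regret of one agent}

Fix an agent and omit its index. Let $j^\star$ be the largest $j\le J$ with $c_j\ge\min\{w,M\}$. It is determined by the warm-up, and
\begin{equation}\label{eq:level}
c_{j^\star}\le2w+2^{-J}M,\qquad
\min\{m,w\}\le\min\{m,c_{j^\star}\}+w\,\mathbf 1\{m>M\}\quad\text{for all }m\ge0 .
\end{equation}

Suppose first that $M>0$. Lemma~\ref{lem:multi} applies with $k=(a,j)$ and $c_k=c_j$. Indeed $y^{(t)}(a,j)\le c_j$ and $\eta\le1$, and under bandit feedback $\eta\le\epsilon/A\le x^{(t)}(a)$. The prior is $p^{(1)}(a,j)=2^j/(A(2^{J+1}-1))$. Since $A\le2^J$ and $J\ge3$,
\[
\log\frac1{p^{(1)}(a,j)}\le(2J+1)\log2\le2J,\qquad\sum_{a,j}c_j\,p^{(1)}(a,j)\le2J\cdot2^{-J}M .
\]
Together with \eqref{eq:level}, the lemma gives
\[
\sum_t\widehat y^{(t)}(a^\star,j^\star)\le\sum_t\ip{p^{(t)},\widehat y^{(t)}}+\eta\Gamma+\frac{4J}\eta\big(w+2^{-J}M\big).
\]
When $M=0$, all $\widehat y^{(t)}$ vanish, and the same inequality holds with $\Gamma:=0$.

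Now take expectations. We have $\E_t\ip{p^{(t)},\widehat y^{(t)}}\le\omega_t\ip{\pi^{(t)},r^{(t)}}$. Using \eqref{eq:M-large} and \eqref{eq:level} on the left-hand side, we obtain
\begin{equation}\label{eq:agent}
\E\sum_t\omega_t\Big(\min\{m^{(t)}(a^\star),w\}-\ip{\pi^{(t)},r^{(t)}}\Big)\le\epsilon Tw+\eta\,\E\Gamma+\frac{4J}\eta\big(w+2^{-J}\E M\big).
\end{equation}

\subsection{Step 3: bound the second-order terms}

Under full feedback, $\widehat y_i^{(t)}(a,j)^2/c_{i,j}\le m_i^{(t)}(a)$. By \eqref{eq:gain} and $\eta=\epsilon$,
\begin{equation}\label{eq:second-full}
\delta\eta\sum_i\E\Gamma_i\le\eta\,\E\sum_t\delta G_t\le\epsilon\,\OPT .
\end{equation}

Under bandit feedback, the conditional expectation of the $t$-th term of $\Gamma_i$ is at most
\[
\sum_a\frac{\pi_i^{(t)}(a)\,r_i^{(t)}(a)}{x_i^{(t)}(a)}\le\sum_a\frac{\pi_i^{(t)}(a)\,r_i^{(0)}(a)}{x_i^{(t)}(a)} .
\]
The importance weights telescope along every run:
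\[
\sum_t\frac{\delta\,\pi_i^{(t)}(a)}{x_i^{(t)}(a)}=\sum_t\Big(1-\frac{x_i^{(t-1)}(a)}{x_i^{(t)}(a)}\Big)\le\log\frac{x_i^{(T)}(a)}{x_i^{(0)}(a)}\le\log\frac A\epsilon .
\]
By \eqref{eq:floor} and the choice of $\eta$, we conclude that
\begin{equation}\label{eq:second-bandit}
\delta\eta\sum_i\E\Gamma_i\le\eta\log\frac A\epsilon\cdot\frac A\epsilon\,F(x^{(0)})=\frac{F(x^{(0)})}e .
\end{equation}

\subsection{Step 4: sum over the agents}

By \eqref{eq:cap-static}, we may use $B_t=\sum_i\E_t\min\{m_i^{(t)}(a_i^\star),w_i\}$ in \eqref{eq:recursion}. Sum \eqref{eq:agent} over the agents, and use $\sum_iw_i=\OPT$, \eqref{eq:M-small} and $\delta\le1/T$. This gives
\[
\E\Delta_T\le\lambda^T\big(\OPT-F(x^{(0)})\big)+\epsilon\,\OPT+\delta\eta\sum_i\E\Gamma_i+\frac{8J}{\eta T}\,\OPT .
\]
The last term is at most $\epsilon\,\OPT$ by \eqref{eq:params}. From $\delta-\delta^2/2\le\log(1+\delta)\le\delta$, $T\ge1/\epsilon$ and $\epsilon\le1/2$ we get
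\[
1/e\le\lambda^T\le e^{-1+3\epsilon/2}\le1/e+\epsilon .
\]
Under full feedback we apply \eqref{eq:second-full}. Under bandit feedback, \eqref{eq:second-bandit} is cancelled by the term $-\lambda^TF(x^{(0)})$. In both cases $\E\Delta_T\le(1/e+4\epsilon)\OPT$. The bounds on $L+T$ follow from $J=\cO(\log(A/\epsilon))$. \qed

\section{Conclusions and Discussions}

In teams with monotone submodular rewards and independent transitions, agents that can evaluate their marginal contributions exactly reach the optimal ratio $1-1/e$ at the rate $(H\log A+1)/T$, without communication and for any number of agents. In static teams, the number of sampled plays is also independent of the number of agents. Both results rest on charging each agent's regret to its own share of the optimum. Several questions remain open:
\begin{itemize}
\item Is the rate $1/T$ optimal for agents that do not communicate?
\item Can the guarantee be obtained when agents are never allowed to idle?
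\item Which forms of coupled transitions still admit a dimension-free guarantee on the team reward?
\end{itemize}

\appendix

\section{Proofs of Lemmas~\ref{lem:dr} and~\ref{lem:multi}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dr}]
Fix $h$. Independently for each agent $i$, choose one of the following exclusive outcomes. With probability $x_{i,h}(s,a)$, put $(i,s,a)$ in both sets. With probability $x'_{i,h}(s,a)-x_{i,h}(s,a)$, put it in $S_h'$ only. With the remaining probability, add nothing. The two sets have the required laws, and $S_h\subseteq S_h'$. Submodularity then gives $r_i^{x'}\le r_i^x$.

For the last claim, change $x_i$ to $x_i'$ one agent at a time. The $i$-th change increases $F$ by $\ip{x_i'-x_i,r_i^{\tilde x}}$, where $\tilde x\le x'$ is the current profile. This is at least $\ip{x_i'-x_i,r_i^{x'}}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
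Taking logarithms in the update, summing over $t$ and using $p^{(T+1)}(k)\le1$ gives
\[
\sum_t\widehat y^{(t)}(k)\le\sum_t\nu_t+\frac{c_k}\eta\log\frac1{p^{(1)}(k)} .
\]
The update also implies
\[
\sum_lc_l\,p^{(t+1)}(l)\,e^{\eta\nu_t/c_l}=\sum_lc_l\,p^{(t)}(l)\,e^{\eta\widehat y^{(t)}(l)/c_l}.
\]
Use $e^z\ge1+z$ on the left, and $e^z\le1+z+z^2$ for $z\in[0,1]$ on the right. We obtain
\[
\eta\nu_t\le\sum_lc_l\big(p^{(t)}(l)-p^{(t+1)}(l)\big)+\eta\ip{p^{(t)},\widehat y^{(t)}}+\eta^2\sum_l\frac{p^{(t)}(l)\,\widehat y^{(t)}(l)^2}{c_l}.
\]
Summing over $t$ and dividing by $\eta$ proves the lemma.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:adaptive} and~\ref{cor:nash}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
We may assume that $A\le n$ and that no capacity exceeds the size of its part. Replace a part of capacity $k$ by $k$ agents whose actions are the elements of that part, repeating elements to reach exactly $A$ actions. Let $f$ assign to a set of agent--action pairs the value of the set of underlying elements. This is a static submodular team with $N\le n$ and the same optimum, and every action profile gives a feasible set.

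One round of queries finds the largest singleton value $\mu\le\OPT$. If $\mu=0$ there is nothing to do. All marginal values lie in $[0,\mu]$. Put $\epsilon'=\epsilon/3$ and $T=\lceil(\log A+1)/\epsilon'\rceil$. In iteration $t$, use one round to estimate all entries of $r^{(t)}$ by averaging over $\cO(N^2\epsilon^{-2}\log(NAT/\epsilon))$ independent sets drawn from $x^{(t)}$. Add $\epsilon'\mu/(2N)$ to each estimate. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon'$ all the estimates satisfy the hypothesis of Theorem~\ref{thm:main} with $\zeta=\epsilon'\mu/N$. In that event $F(x^{(T)})\ge(1-1/e-2\epsilon')\OPT$. A profile sampled from $x^{(T)}$ therefore has expected value at least $(1-1/e-3\epsilon')\OPT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nash}]
We use the following result of \cite[Section~3.2 and Lemma~4.3]{CCC22}. Consider an identical-interest game with $A'$ actions per agent and payoffs in $[0,1]$. Run independent entropy-regularized NPG from the uniform policies, with $\tau=\epsilon/(2\log A')$ and $\eta=1/(2(2+\tau))$. Then the expected payoff plus $\tau$ times the total entropy never decreases, and the average NE gap of the first $\cO(\epsilon^{-4}\log^2A')$ iterates is at most $\epsilon$. Since the initial policies maximize the entropy, no iterate earns less than they do.

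Let $x$ be the output of Algorithm~\ref{alg:main} with $T=\lceil(\log A+1)/\epsilon\rceil$, and put $A'=\lceil A/\epsilon\rceil$. Agent $i$ makes $\lfloor(1-\epsilon)A'x_i(a)\rfloor+1$ copies of each action $a$. This gives at most $A'$ copies, and the agent adds arbitrary ones to reach exactly $A'$. The uniform distribution on the copies induces a policy $x_i'\ge(1-\epsilon)x_i$.

By Lemma~\ref{lem:dr}, $F$ is nondecreasing, and the derivative $\sum_i\ip{x_i,r_i^{\theta x}}$ of $\theta\mapsto F(\theta x)$ is nonincreasing. Hence
\[
F(x')\ge F((1-\epsilon)x)\ge(1-\epsilon)F(x)\ge(1-1/e-2\epsilon)\OPT .
\]
Now apply the quoted result to the game on copies. Every action has a copy, so NE gaps are the same in the two games.
\end{proof}

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\paragraph{Part (a).} Take $N$ agents, $N$ targets and $A=\lceil\sqrt N\rceil$, with $N$ large. The initial state of an agent is a list of $A$ independent uniform targets, and action $a$ covers the $a$-th target on its list. The reward is the number of covered targets.

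A centralized policy can treat the agents in order and give each an uncovered target whenever its list contains one. This fails for agent $i$ with probability at most $((i-1)/N)^A$. Summing over $i$ gives $\OPT\ge N-N/(A+1)$.

Under local policies, the agents choose independently. Agent $i$ covers target $j$ with some probability $p_{ij}\le A/N$, and $\sum_{i,j}p_{ij}\le N$. Using $1-p\ge\exp(-p/(1-p))$ and concavity, the expected reward is
\[
\sum_j\Big(1-\prod_i(1-p_{ij})\Big)\le N\Big(1-\exp\Big(-\frac1{1-A/N}\Big)\Big).
\]
The ratio of this bound to $N-N/(A+1)$ tends to $1-1/e$ as $N\to\infty$.

\paragraph{Part (b).} Balkanski and Singer \cite{BS18} proved the following. To maximize a monotone submodular function $g$ on $n$ elements over sets of size at most $k$ within a constant factor, any randomized algorithm with $\mathrm{poly}(n)$ value queries per round needs $\Omega(\log n/\log\log n)$ rounds.

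Take $n=A^H$ and $N=k\le n$, and identify the elements with action sequences in $\cA^H$. The state of an agent is the list of its past actions. Let $f_h=0$ for $h<H$, and let $f_H$ be $g$ evaluated on the set of sequences that the agents have chosen. This is a submodular Markov team with the same optimum as $g$. A query to $f_H$ is a query to $g$, and sampling an episode of any policy gives a feasible set with the same expected value. The bound follows from $\log n=H\log A$.

\paragraph{Part (c).} Give each agent $i$ an independent uniformly random secret action $b_i$. All agents start in a fixed state. Playing $b_i$ at step $1$ leads to a state \textsf{good} with probability $1/N$. In every other case the agent moves to a state \textsf{bad}. Let $f_1=0$, and let $f_2$ count the triples whose state is \textsf{good}. Then $\OPT=1$.

Fix $i$, and couple the learning process with one in which agent $i$ always moves to \textsf{bad}. Over $K$ episodes the two processes differ with probability at most $K/N$. In the second process the output is independent of $b_i$. Hence the output policy plays $b_i$ at step $1$ with probability at most $1/A+K/N$. Its expected reward is the average of these probabilities over $i$, so it obeys the same bound. The bound therefore holds for some fixed choice of the secrets. \qed

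\end{document}
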